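# Cascade Leakage: Sharp Escape Bounds for Contagion-Based Graph Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Contagion-based rewiring joins each node to the nodes reached by short cascades started there. It relies on the premise that such cascades rarely cross weak cuts. We determine how far this premise holds on arbitrary graphs. The *leakage* of a rule is the largest possible ratio between the probability that a cascade of length $\ell$ escapes a set and the conductance of that set. A random walk has leakage at most $\ell$. For threshold-one search in uniformly random order from a single seed, we prove that the leakage is exactly $2^\ell-1$. Under maximum degree $\Delta\ge3$ it is $\ell^{(1+o(1))\log_2(\Delta\sqrt\ell)}$, whenever $\log\Delta=\ell^{o(1)}$. In queue order it is $\ell^{(1/2+o(1))\log_2\ell}$, with or without a degree bound. Reinforcement makes the worst case worse: higher thresholds and maximum adjacency search have exponential leakage at bounded degree and infinite leakage in general. As a consequence, rewiring can turn an almost perfectly homophilic graph of bounded degree into an almost perfectly heterophilic one.

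## 1 Introduction

Graph rewiring replaces the input of a graph neural network by an auxiliary graph with more useful neighborhoods. The Graph Cascades method of Chaitanya, Le, and Ruiz (2026) builds this graph from Threshold Adjacency Search (TAS) or Maximum Adjacency Search (MAS). It starts cascades of $\ell$ activations at every node and connects the node to those it activates most often. Part of the motivation is that short cascades should stay on their own side of a weak cut.

The available guarantee covers only very small cuts: a threshold-$\tau$ cascade cannot propagate across fewer than $\tau$ edges. Communities are usually separated by cuts that are small *relative to their volume*. For random walks, a standard escape inequality shows that such cuts are rarely crossed. We ask for its analogue: **how likely can a cascade of length $\ell$ be to leave a set of conductance $\phi$?**

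We answer this question for each activation rule. At threshold one, we obtain the exact constant on arbitrary graphs (Theorem 4.1), the leading asymptotics of its logarithm under a degree bound (Theorem 4.2), and the corresponding asymptotics in queue order (Theorem 4.3). For higher thresholds and MAS, we prove exponential upper and lower bounds, with matching exponents for $\tau\ge3$ and large degree (Theorem 4.4). None of these rules admits a bound polynomial in $\ell$. We then derive consequences for cut weights and label homophily in the rewired graph (Corollaries 5.1 and 5.2).

## 2 Related Work

***Cascades and Adjacency Search.*** Chaitanya et al. (2025) introduced TAS and MAS as tools for node embedding. The MAS ordering goes back to Tarjan and Yannakakis (1984) and Nagamochi and Ibaraki (1992). The closest results to ours are the effective-resistance bound and the cut obstruction of Chaitanya, Le, and Ruiz (2026). Both constrain a single activation, whereas we bound how many seeds can use the same cut.

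***Escape Inequalities.*** Spielman and Teng (2013, Proposition 2.5 of the arXiv version) show that a lazy random walk, started in proportion to degree inside a set of conductance $\phi$, leaves it within $\ell$ steps with probability at most $\ell\phi/2$. The same argument gives $\ell\phi$ for the simple walk. It uses the stationarity of the degree measure, which cascades lack.

***Bias of Graph Exploration.*** Kurant et al. (2010) and Bhamidi et al. (2015) compute the bias of breadth-first and shortest-path exploration on random graphs. On arbitrary graphs, Czumaj et al. (2019) show that a vertex reached with constant probability by a bounded-depth random search from a uniform seed has linear degree. We know of no earlier sharp worst-case bounds for the searches studied here.

***Borrowed Tools.*** Threshold-one search in uniform order is a version of the growth model of Eden (1961), and we use its standard representation by exponential clocks (cf. Richardson, 1973). Our doubling recursion has the form of the one for binary partitions (Mahler, 1940). One-way threshold gadgets are familiar from hardness proofs for target set selection (e.g., Charikar et al., 2016).

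## 3 Preliminary Definitions

Graphs $G=(V,E)$ are finite, simple, and undirected, with neighborhoods $N(v)$ and degrees $d(v)$. For $C\subseteq V$, let $\partial C$ be the set of edges with exactly one end in $C$. Put $\operatorname{vol}(C)=\sum_{v\in C}d(v)$ and $\phi(C)=|\partial C|/\operatorname{vol}(C)$. We write $\log$ for $\log_2$ and $x_+$ for $\max(x,0)$.

Fix an integer $r\ge0$; implicit constants may depend on $r$. A cascade with seed $v$ starts from $S_0^v=\{v\}\cup R$, where $R$ is a uniformly random subset of $N(v)$ of size $\min(r,d(v))$. The *support* of an inactive vertex is its number of active neighbors. Each step activates one vertex, and the cascade stops if no vertex qualifies. We write $S^v_\ell$ for the active set after $\ell$ steps.

***Threshold Adjacency Search (TAS-$\tau$).*** Each step activates a vertex of support at least $\tau$, called *eligible*. For $\tau=1$ we consider the two orders mentioned by Chaitanya, Le, and Ruiz (2026).

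- *Uniform order* (U) chooses uniformly among the eligible vertices.
- *Queue order* (Q) is breadth-first search from $v$. Each vertex scans its neighbors in an independent uniformly random order, and $R$ consists of the first neighbors scanned by $v$.

***Maximum Adjacency Search (MAS).*** Each step activates a vertex of largest positive support.

***Leakage.*** The escape probability of $C$ and the leakage of a rule are
$$
\operatorname{esc}_\ell(C)=\sum_{v\in C}\frac{d(v)}{\operatorname{vol}(C)}\,\mathbb P(S^v_\ell\not\subseteq C),
\qquad
\Lambda(\ell,\Delta)=\sup_{G,C}\frac{\operatorname{esc}_\ell(C)}{\phi(C)}.
$$
The supremum ranges over graphs of maximum degree at most $\Delta$ and sets with $\partial C\ne\varnothing$. The value $\Delta=\infty$ imposes no restriction.

## 4 Cascade Leakage Across Weak Cuts

Table 1 summarizes the results.

| Rule | Fixed degree bound $\Delta$ | No degree bound |
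|---|---|---|
| Simple random walk (known) | $\le\ell$ | $\le\ell$ |
| TAS-1, queue order | $\ell^{(1/2+o(1))\log\ell}$ | $\ell^{(1/2+o(1))\log\ell}$ |
| TAS-1, uniform order | $\ell^{(1/2+o(1))\log\ell}$ | $\Theta(2^\ell)$; exactly $2^\ell-1$ if $r=0$ |
| TAS-$\tau$ with $\tau\ge2$; MAS | $\Delta^{\Theta(\ell)}$ | $\infty$ |

*Table 1: Leakage by activation rule. The TAS-1 rows assume $\Delta\ge3$. The last row assumes the hypotheses of Theorem 4.4.*

### 4.1 Threshold One on Arbitrary Graphs

**Theorem 4.1 (Degree-Free Escape Inequality).** *For every $\ell\ge1$,*
$$
(r+1)2^\ell-1\le\Lambda_{\mathrm U}(\ell,\infty)\le(r^2+1)2^\ell-1 .
$$
*The bounds coincide for $r\le1$. In particular, for $r=0$, every set in every graph satisfies $\operatorname{esc}_\ell(C)\le(2^\ell-1)\phi(C)$, and the constant is optimal for every $\ell$.*

*Proof.* See Appendix A.1.

A cascade may advance toward a cut on any subset of its steps and spend the other steps elsewhere. For $r=0$, each nonempty subset contributes at most $\phi(C)$, and a single graph can nearly saturate all of these contributions. At the default parameters $r=5$ and $\ell=10$ of Graph Cascades, the leakage of rule U lies between $6143$ and $26623$.

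### 4.2 Effect of Maximum Degree and Activation Order

**Setting.** For $\ell\ge2$ and $3\le\Delta<\infty$, put
$$
J=10+\lceil\log(\ell\Delta)\rceil,\qquad \Psi=\tfrac12\log^2\ell+\log\ell\,\log\Delta .
$$

**Theorem 4.2 (Leakage Under a Degree Bound).** *Uniformly in $\ell$ and $\Delta$,*
$$
\log\Lambda_{\mathrm U}(\ell,\Delta)=\Psi+O(J\log J).
$$
*The lower bound is attained by sets from which every seed escapes with probability $1-O(1/J)$. For $\Delta=3$, the graph is a tree and $\partial C$ is a single edge.*

*Proof.* See Appendices A.2 and A.3.

The error term is $o(\Psi)$ whenever $\ell\to\infty$ and $\log\Delta=\ell^{o(1)}$.

**Theorem 4.3 (Leakage in Queue Order).** *For $\ell\ge4$, uniformly in $3\le\Delta\le\infty$,*
$$
\log\Lambda_{\mathrm Q}(\ell,\Delta)=\tfrac12\log^2\ell+O(\log\ell\,\log\log\ell).
$$

*Proof.* See Appendix A.4.

Both theorems come from one geometric fact. A cascade at distance $t$ from the cut has time to explore side branches only to depth $t$. Branching that is spaced at doubling distances is therefore mostly hidden from it. The two orders differ in their response to large degrees. In uniform order, high-degree regions are crossed quickly, which creates $\log\Delta$ additional distance scales.

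### 4.3 Effect of Reinforcement

**Setting.** Let $\tau\ge2$, $r\ge\tau-1$, and $s=\max(\tau,3)$. (If $r<\tau-1$, nothing propagates.) The choice among eligible vertices in TAS, and among tied vertices in MAS, may follow any rule.

**Theorem 4.4 (Leakage of Reinforced Cascades).** *For TAS-$\tau$ with $\Delta\ge4\tau$ and $\ell\ge s$,*
$$
4^{-\tau}\tau^{-2}\bigl(\lfloor\Delta/\tau\rfloor-2\bigr)^{\lfloor\ell/s\rfloor-1}
\le\Lambda(\ell,\Delta)\le2\Delta^{\lceil\ell/\tau\rceil+2}.
$$
*For $r\ge1$, MAS satisfies the lower bound for $\tau=2$ and the upper bound with $\tau=1$. Both processes have $\Lambda(1,\infty)=\infty$.*

*Proof.* See Appendix A.5.

For fixed $\tau\ge3$, this gives $\Lambda=\Delta^{(1+o(1))\ell/\tau}$ as $\ell,\Delta\to\infty$. The reason is that reinforcement lets undirected edges transmit in one direction only. Side branches can then be hidden at a constant cost per junction.

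## 5 Consequences for the Rewired Graph

**Setting.** Fix one rule and $r\ge1$. Graph Cascades runs $P\lceil d(v)/r\rceil$ cascades from each seed $v$, where $P$ is its number of permutations. Let $f_v(u)$ count the runs whose final active set contains $u\neq v$. Each seed selects the $k$ vertices with the largest positive counts. The selected pairs form the undirected graph $G^*$, with weights $W^*_{uv}=(f_v(u)+f_u(v))/2$. The homophily $h_G$ of a labeled graph $G$ is the fraction of edges whose ends share a label.

**Corollary 5.1 (Cut Amplification).** *If $G$ has maximum degree at most $\Delta$, then every $C\subseteq V$ satisfies*
$$
\mathbb E\sum_{v\in C,\,u\notin C}W^*_{uv}\le P(\ell+r)\,\Lambda(\ell,\Delta)\,|\partial C|.
$$
*Without top-$k$ truncation, the supremum of the left side divided by $|\partial C|$ is at least $P\Lambda(\ell,\Delta)/(2r)$.*

*Proof.* Before truncation, a run that crosses the cut adds between $1/2$ and $(\ell+r)/2$ to its weight, and other runs add nothing. Seed $v$ has between $Pd(v)/r$ and $Pd(v)$ runs. Apply the definition of $\Lambda$ to $C$ and to its complement. ∎

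The next result shows that truncation need not remove the leaked weight.

**Corollary 5.2 (Homophily Reversal).** *Consider MAS or TAS-2 with $r\ge3$, and break ties in the top-$k$ selection uniformly at random. For every $\eta\in(0,1)$ and all sufficiently large $\ell$, there is a graph of maximum degree $O(1/\eta)$ with two connected classes of equal size, joined by six edges, such that*
$$
h_G\ge1-2^{-\Omega(\eta\ell)}
\qquad\text{and}\qquad
\mathbb E\,h_{G^*}\le\eta\quad\text{for every }1\le k\le\ell-1 .
$$

*Proof.* See Appendix A.6.

**Remark 5.3 (Mutual Selection).** In queue order, keeping a pair only when each end activates the other restores a polynomial bound. Put $m=\ell+r+1$. Take a mutual pair $v,u$ across the cut and a shortest path between them. This path contains a cut edge $xz$, with $x$ nearer to $v$. The ball of radius $\operatorname{dist}(x,u)-1$ about $x$ lies in the ball of radius $\operatorname{dist}(v,u)-1$ about $v$, which is entirely active when $v$ reaches $u$. Hence $u$ has a neighbor in the largest ball about $x$ with at most $m$ vertices. The same holds for $v$ and $z$. At most $(m\Delta)^2|\partial C|$ mutual pairs therefore cross the cut.

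## 6 Conclusion

We determined how strongly conductance confines short cascades. Threshold-one cascades obey an escape inequality on every graph. Its constant is exponential in uniform order, and becomes quasi-polynomial under a fixed degree bound or in queue order. Reinforced cascades obey no degree-free inequality, and at bounded degree they can send exponentially many seeds through a few edges.

**Limitations.** These are worst-case results and do not predict behavior on typical benchmarks. For TAS-2 and MAS, the constant in the exponent of $\Delta^{\Theta(\ell)}$ is left open. We analyze each rule as defined, without the hub cutoff or the pooling of thresholds used in the Graph Cascades implementation.

## References

- S. Bhamidi, J. Goodman, R. van der Hofstad, and J. Komjáthy. Degree distribution of shortest path trees and bias of network sampling algorithms. *Annals of Applied Probability*, 2015.
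- M. Chaitanya, K. Jaglan, and U. Brandes. Adjacency search embeddings. *Transactions on Machine Learning Research*, 2025.
- M. Chaitanya, M. Le, and L. Ruiz. Graph Cascades: Contagion-based mesoscopic rewiring for structure-aware graph machine learning. arXiv:2606.05046, 2026.
- M. Charikar, Y. Naamad, and A. Wirth. On approximating target set selection. *APPROX*, 2016.
- A. Czumaj, H. Fichtenberger, P. Peng, and C. Sohler. Testable properties in general graphs and random order streaming. arXiv:1905.01644, 2019.
- M. Eden. A two-dimensional growth process. *Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1961.
- M. Kurant, A. Markopoulou, and P. Thiran. On the bias of BFS. arXiv:1004.1729, 2010.
- K. Mahler. On a special functional equation. *Journal of the London Mathematical Society*, 1940.
- H. Nagamochi and T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM Journal on Discrete Mathematics*, 1992.
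- D. Richardson. Random growth in a tessellation. *Proceedings of the Cambridge Philosophical Society*, 1973.
- D. A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM Journal on Computing*, 2013. arXiv:0809.3232.
- R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 1984.

# APPENDIX

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 4.1

**Lemma A.1 (Activation at a Prescribed Step).** *Under rule U, suppose that $y$ is one of $B$ currently eligible vertices. For every $t\ge1$, the conditional probability that $y$ is activated exactly $t$ steps later is at most $1/B$.*

*Proof.* This is clear if $t=1$ or $B=1$. Otherwise, the next step must choose another vertex, which has probability $(B-1)/B$. Then $y$ is one of at least $B-1$ eligible vertices, and induction on $t$ applies. ∎

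**Step 1: Random Parents.** Give each vertex of $R$ the seed as its parent and activation step $0$. Give every later vertex a parent chosen uniformly, with fresh randomness, among the neighbors that were active before it.

If the cascade escapes $C$, there is a path $x_0,\dots,x_j$ from the seed $x_0$ in which each vertex is the parent of the next, $x_{j-1}\in C$, and $x_j\notin C$. The activation steps of $x_1,\dots,x_j$ satisfy $0\le t_1<\dots<t_j\le\ell$.

**Step 2: Probability of a Timed Path.** Fix such a path and such steps, first with $t_1\ge1$. Write $d_i=d(x_i)$. The probability that $x_1$ is activated at step $t_1$ is zero if $d_0\le r$. Otherwise, by Lemma A.1, it is at most
$$
\frac{d_0-r}{d_0}\cdot\frac1{d_0-r}=\frac1{d_0}.
$$

For $1\le i<j$, condition on the history through the activation of $x_i$ at step $t_i$, without revealing the parent of $x_i$. We may assume that $x_{i+1}$ is still inactive. Then $x_i$ has $a$ active neighbors, with $1\le a\le d_i-1$, and at least $d_i-a$ vertices are eligible. The parent choice is independent of the future growth. Hence the probability that $x_i$ has parent $x_{i-1}$ and that $x_{i+1}$ is activated at step $t_{i+1}$ is at most
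$$
\frac1{a(d_i-a)}\le\frac1{d_i-1}.
$$
Multiplying these bounds gives
$$
d_0\,\mathbb P(\text{the timed path occurs})\le\prod_{i=1}^{j-1}\frac1{d_i-1}.\tag{1}
$$

If $t_1=0$, two factors change. The first becomes $\mathbb P(x_1\in R)\le r/d_0$. For $i=1$ the parent is forced and $a\le r$, so the factor is $1/(d_1-a)\le r/(d_1-1)$. Thus (1) holds with an additional factor $r^2$.

**Step 3: Summation.** Fix the last edge and the steps. The product in (1) is the probability that a non-backtracking random walk, entering $x_{j-1}$ from $x_j$, continues along $x_{j-2},\dots,x_0$. Its sum over paths is therefore at most $1$. There are $2^\ell-1$ step sequences with $t_1\ge1$ and $2^\ell$ with $t_1=0$. Summing over these sequences and over $\partial C$ proves the upper bound.

**Step 4: An Extremal Family.** Keep $\ell$ and $r$ fixed, and let the integer $q$ tend to infinity. Put $u_i=q^{\ell+3-i}$, and let $m$ be a sufficiently large power of $q$. Take layers $V_0,\dots,V_{\ell+2}$, listed from top to bottom, with $|V_i|=q^{i-1}m/u_i$. Join $V_{i-1}$ to $V_i$ by disjoint complete bipartite graphs covering both layers, each with $u_i$ vertices in $V_{i-1}$ and $qu_{i-1}$ vertices in $V_i$.

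For $1\le i\le\ell+1$, each vertex of $V_i$ has $u_i$ neighbors above and $qu_i$ below. Vertices in lower layers have degree smaller by a factor of at least $q$. With $C=V\setminus V_0$, we have $|\partial C|=m$ and $\operatorname{vol}(V_i)\ge q^im$ for these $i$.

Suppose the highest layer containing an active vertex is such a $V_i$, and that it contains exactly one, the *leader*. Then $(1+o(1))qu_i$ vertices are eligible. With probability $(1+o(1))/q$, the next step activates an upper neighbor of the leader, which becomes the new leader. With probability $1-o(1)$, it activates a lower neighbor and the leader is unchanged.

Consider a seed in $V_j$. Its set $R$ contains no upper neighbor with probability $1-o(1)$, and exactly one with probability $(r+o(1))/q$. In these two cases, $j$ or $j-1$ upward steps suffice to escape. Different choices of the upward steps give disjoint events, so the escape probability is at least
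$$
(1-o(1))\,q^{-j}\left[\binom\ell j+r\binom\ell{j-1}\right].
$$
Multiply by $\operatorname{vol}(V_j)/m$ and sum over $1\le j\le\ell+1$. The result is at least $(r+1)2^\ell-1-o(1)$. ∎

### A.2 Proof of Theorem 4.2: Upper Bound

Throughout Appendices A.2 and A.3, put $\varepsilon=1/J$. Comparison with an integral gives
$$
\sum_{i\ge0}\bigl(\log\ell-(i-\log\Delta)_+\bigr)_+=\Psi+O(J),\tag{2}
$$
and the terms with $i\ge J$ vanish.

**Step 1: Reduction to One Target.** Suppose $r\ge1$. A cascade started from $v$ alone begins by activating any prescribed $R$ with probability at least $(r\Delta)^{-r}$. We may therefore assume $r=0$, at the cost of a factor $(r\Delta)^r$ and of replacing $\ell$ by $\ell+r$. Both costs are absorbed by the error term.

Every escaping cascade activates the outer end of an edge of $\partial C$, and $d(v)\le\Delta$. It thus suffices to show that every vertex $z$ satisfies
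$$
\sum_{v\ne z}\mathbb P(z\in S_\ell^v)\le2^{\Psi+O(J\log J)}.\tag{3}
$$

**Step 2: Exponential Clocks.** Give the vertices independent exponential weights $w_y$ of mean one. Let $\rho(v,y)$ be the least total weight of the interior vertices of a path from $v$ to $y$. This function is symmetric. In the process started from $v$, a vertex $y\neq v$ starts *waiting* at time $\rho(v,y)$ and is activated at time $\rho(v,y)+w_y$. By memorylessness, the activations follow rule U. We use the same weights for every seed.

Let $\Gamma_v$ be the total waiting time accumulated by all vertices up to the $\ell$-th activation from $v$, or up to the last one if there are fewer. While $B$ vertices wait, the next activation occurs at rate $B$. Hence $\Gamma_v$ is a sum of at most $\ell$ independent exponentials of mean one. For $M=2(\ell+1)\ln(2\Delta)$,
$$
\mathbb P(\Gamma_v>M)\le2^\ell e^{-M/2}\le\Delta^{-\ell-1}.
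$$

Call $v\ne z$ *good* if $z\in S_\ell^v$ and $\Gamma_v\le M$. At most $\Delta^{\ell+1}$ vertices lie within graph distance $\ell$ of $z$. So the left side of (3) is at most one plus the expected number of good vertices.

**Step 3: Good Vertices Have Small Subtrees Above Them.** Run the process from $z$ with no limit on its length. Say that $y$ is *born* at time $\beta(y)=\rho(z,y)$, with $\beta(z)=0$. Its *parent* is now the neighbor whose activation made it start waiting. Ancestors and descendants are always proper. Define
$$
K(t)=\bigl\lfloor\ell+1+M/(\varepsilon t)\bigr\rfloor,\qquad K(0)=\infty .
$$

Let $v$ be good. In the process from $v$, some vertex is waiting at every time before $\beta(v)$, so $\beta(v)\le\Gamma_v\le M$. We claim that every ancestor $y\ne z$ of $v$ satisfies
$$
\#\{\text{descendants of }y\text{ born by time }(2-\varepsilon)\beta(y)+w_y\}\le K(\beta(y)).\tag{4}
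$$

Let $c\ne v$ be such a descendant. Following the tree from $v$ up to $y$ and then down to $c$ gives
$$
\rho(v,c)\le\bigl(\beta(v)-\beta(y)\bigr)+\bigl(\beta(c)-\beta(y)-w_y\bigr)\le\beta(v)-\varepsilon\beta(y).
$$
In the process from $v$, the vertex $z$ is still inactive at time $\beta(v)$, so fewer than $\ell$ activations have occurred by then. Each $c$ that is still inactive at that time has contributed at least $\varepsilon\beta(y)$ to $\Gamma_v\le M$. This proves (4).

**Step 4: An Adapted Marking.** Goodness depends on the future of the process from $z$. We replace it by a marking that depends only on the past. Mark all children of $z$ at time $0$.

Let $y$ be marked and waiting at time $t$. Call $y$ *blocked* if some $x\ne z$, equal to $y$ or an ancestor of $y$, has more than $K(\beta(x))$ descendants born by time $\min\{t,(2-\varepsilon)\beta(x)\}$. The *quota* of $y$ is zero if $y$ is blocked. Otherwise it is the smaller of $K(\beta(y))$ and the number of unborn neighbors of $y$. When $y$ is activated, mark as many of its children as its quota just before activation, in a fixed order.

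The marking has three properties.

1. The quota of a waiting vertex never increases.
2. Every good vertex $v$ is marked. Indeed, by (4) and induction along the tree path, each ancestor $y\neq z$ of $v$ is marked, is never blocked, and has at most $K(\beta(y))$ children.
3. A marked vertex $x$ has at most $2K(\beta(x))$ marked descendants born by time $(2-\varepsilon)\beta(x)$. To see this, consider the last activation that marks such descendants. The activated vertex was not blocked, so at most $K(\beta(x))$ descendants of $x$ were born earlier. It marks at most $K(\beta(x))$ more, because $K$ is nonincreasing.

Let $\nu(t)$ be the expected number of marked vertices born by time $t$. Let $\Phi(t)$ be the expected sum of the quotas of the marked vertices waiting at time $t$. Each waiting vertex is activated at rate one, so
$$
\nu(t)=\nu(0)+\int_0^t\Phi(u)\,du .\tag{5}
$$
By property 2, it remains to bound $\nu(M)$.

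**Step 5: A Doubling Inequality.** Fix $t>0$, and put $t'=(2-\varepsilon)t$ and $\theta=\min(t,1)$. Every marked vertex born in $(t,t']$ equals or descends from a marked child $x$ of a marked vertex $y$ that is waiting at time $t$.

Given the history at time $t$, such a $y$ is activated by time $t'$ with probability at most $\theta$. By property 1, the number of children it marks is at most its quota at time $t$. Given the history at its birth, each such child $x$ is activated by time $t'$ with probability at most $\theta$. Only then can $x$ have descendants by time $t'$, and by property 3 at most $2K(t)$ of them are marked. Therefore
$$
\nu(t')-\nu(t)\le\theta\bigl(1+2\theta K(t)\bigr)\Phi(t)\le A\theta\,\Phi(t),
$$
where $A=2\ell+3+2M/\varepsilon=O(\ell J^2)$.

For any $T>0$, equation (5) supplies a time $t\in[(1-\varepsilon)T,T]$ with $\Phi(t)\le\nu(T)/(\varepsilon T)$. Since $(2-\varepsilon)(1-\varepsilon)\ge2-3\varepsilon$, we obtain
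$$
\nu\bigl((2-3\varepsilon)T\bigr)\le\left(1+\frac{AJ}{\max(T,1)}\right)\nu(T).\tag{6}
$$

**Step 6: Iteration.** At most $\Delta^{j+1}$ paths from $z$ have $j$ interior vertices. Each has interior weight at most $t$ with probability at most $t^j/j!$. Hence $\nu(1/\Delta)\le e\Delta$.

Put $T_i=(2-3\varepsilon)^i/\Delta$. For $i\le2J$ we have $T_i\ge e^{-4}2^i/\Delta$, and in particular $T_{2J}\ge M$. At $T=T_i$, the logarithm of the factor in (6) is at most the $i$-th term of (2) plus $O(\log J)$. Summing over $i<2J$ gives $\nu(M)\le2^{\Psi+O(J\log J)}$, which proves (3). ∎

### A.3 Proof of Theorem 4.2: Lower Bound

If $\ell<J^{20}$, or if $J$ is bounded, then $\Psi=O(J\log J)$ and a single edge suffices as the example. Assume therefore that $\ell\ge J^{20}$ and that $J$ is large.

**Step 1: Construction.** For $i\ge0$, define
$$
a_i=\frac{(2+10\varepsilon)^iJ^4}{\lfloor\Delta/3\rfloor},\qquad
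b_i=\left\lceil\frac{J^4}{a_i}\right\rceil,\qquad
n_i=\lceil a_ib_i\rceil,\qquad
g_i=\left\lfloor\log\frac{\ell}{J^{12}\max(a_i,1)}\right\rfloor .
$$
Let $I$ be the last index with $g_I\ge0$. It exists because $a_0\le J^4$. We have $I+1\le J$, $g_i+2\le J$, $b_i\le\lfloor\Delta/3\rfloor$, and $J^4\le n_i\le a_i+J^4+1$.

We build a tree whose nodes are called *cells*. A *gadget* of stage $i$ consists of a complete binary tree of depth $g_i$, its *crown*, and a path of $n_i$ further cells, a *leg*, hanging from each leaf of the crown. Begin with one gadget of stage $0$. For $i<I$, attach the root of a new gadget of stage $i+1$ to the end of every leg of stage $i$. Attach one extra cell $Z$ above the first root.

Replace each cell of stage $i$ by $b_i$ pairwise nonadjacent vertices, and $Z$ by $b_0$ such vertices. Join adjacent cells completely, and let $C=V\setminus Z$. The maximum degree is at most $\Delta$, and $|\partial C|\le\Delta^2$. For $\Delta=3$, every cell is a single vertex.

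Each gadget has at most
$$
2^{g_i}(n_i+2)\le2^{g_i}\cdot2J^4\max(a_i,1)\le2\ell/J^8\tag{7}
$$
cells. For $i\le J$ we have $a_i=O(J^42^i/\Delta)$. Hence (2) gives
$$
\log|C|\ge\sum_{i=0}^{J}(g_i)_+\ge\Psi-O(J\log J).\tag{8}
$$
It remains to show that every seed $v\in C$ escapes with probability $1-O(1/J)$.

**Step 2: Passage Times.** Choose a path of cells, the *spine*, that runs from $Z$ through the cell of $v$ to the end of a leg of stage $I$. It meets one gadget of each stage. Use the exponential weights of Appendix A.2, and let the weight of a cell be the least weight of its vertices. At stage $i$ this is exponential with mean $1/b_i\le a_i/J^4$.

With probability $1-O(1/J)$, both of the following hold for the spine gadget of every stage $i$.

- (a) Every leg has total weight between $(1-\varepsilon)a_i$ and $(1+2\varepsilon)a_i$.
- (b) The spine cells of the crown, together with $Z$ if $i=0$, have total weight at most $\varepsilon a_i$.

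For (a), the weight of a leg is a sum of $n_i\ge J^4$ independent, identically distributed exponentials, with mean in $[a_i,(1+J^{-4})a_i]$. By the Chernoff bound, its relative deviation exceeds $\varepsilon$ with probability at most $2e^{-J^2/4}$. There are at most $J\ell\le J2^J$ legs to consider. For (b), the mean is at most $a_i/J^3$, so Markov's inequality bounds the failure probability by $J^{-2}$ at each stage.

To start the cascade from $S_0^v$, reset the weights of its vertices to zero. This can only decrease the weights on the spine. It does not affect the legs off the spine, since none of their cells is adjacent to a spine cell.

**Step 3: Confinement.** Assume (a) and (b), and let $\sigma$ be the first time at which $Z$ contains an active vertex. An off-spine leg of the stage-$i$ spine gadget can be entered only after a spine cell of its crown contains an active vertex. From that moment, the time remaining until $\sigma$ is at most
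$$
\varepsilon a_i+(1+3\varepsilon)\sum_{j<i}a_j
\le\left(\varepsilon+\frac{1+3\varepsilon}{1+10\varepsilon}\right)a_i<(1-\varepsilon)a_i .
$$
By (a), no such leg is crossed by time $\sigma$. All activations before $\sigma$ therefore occur in spine gadgets.

**Step 4: Counting Activations.** When a vertex of the stage-$i$ spine gadget starts waiting, some spine cell in or adjacent to that gadget contains an active vertex. The time remaining until $\sigma$ is then at most $(1+3\varepsilon)\sum_{j\le i}a_j\le3a_i$. A vertex of this gadget outside $S_0^v$ can thus be activated before $\sigma$ only if its weight is at most $3a_i$.

The expected number of vertices in one cell with original weight at most $3a_i$ is at most $b_i\min(1,3a_i)\le4J^4$. By (7), the expected total over all spine gadgets is at most $8\ell/J^3$. By Markov's inequality, the total is less than $\ell$ with probability at least $1-8/J^3$. So the cascade reaches $Z$ within $\ell$ steps with probability $1-O(1/J)$. Together with (8) and $|\partial C|\le\Delta^2$, this proves the lower bound. ∎

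### A.4 Proof of Theorem 4.3

Write $B(v,t)$ for the closed ball of radius $t$ about $v$ in graph distance.

**Step 1: Lower Bound.** For large $\ell$, use the tree of Appendix A.3 with $\Delta=3$ and give every vertex weight one. Then (a) and (b) hold deterministically. Step 3 of that proof shows that $B(v,\operatorname{dist}(v,Z))$ lies in the union of $Z$ and the spine gadgets. By (7), this union has at most $\ell$ vertices. Breadth-first search from every seed therefore reaches $Z$, and (8) gives the lower bound.

**Step 2: Reduction to Small Balls.** Put $m=\ell+r+1$. Fix an edge $xz$ with $x\in C$ and $z\notin C$. Let $E_v$ be the event that $x$ activates $z$ in the search from $v$, where members of $R$ count as activated by $v$. On $E_v$, the vertex $z$ is among the first $m$ in the scanning order of $x$. Hence $\mathbb P(E_v)\le m/d(x)$.

Call $v\ne x$ *good* if $|B(v,\operatorname{dist}(v,x))|\le m$. This ball is entirely active before $x$ scans, so $E_v$ is impossible unless $v=x$ or $v$ is good. A good vertex has degree at most $m$ and distance at most $m$ from $x$. Let $\nu(t)$ now count the good vertices within distance $t$ of $x$. Then
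$$
\sum_vd(v)\,\mathbb P(E_v)\le m+\frac{m^2\nu(m)}{d(x)}.\tag{9}
$$

**Step 3: Doubling.** Suppose $y\ne x$ lies on a shortest path from a good vertex $v$ to $x$. Then $B(y,\operatorname{dist}(y,x))\subseteq B(v,\operatorname{dist}(v,x))$, so $y$ is good. For an integer $t\ge1$, every good vertex at distance in $(t,2t]$ therefore lies in $B(y,t)$ for some good $y$ at distance exactly $t$. It follows that
$$
\nu(2t)\le\nu(t)+m\bigl(\nu(t)-\nu(t-1)\bigr).
$$

Put $L=10+\lceil\log m\rceil$, $T_0=1$, and $T_{i+1}=2\lceil(1-1/L)T_i\rceil$. The interval $[(1-1/L)T_i,T_i]$ contains at least $T_i/L$ positive integers. One of them satisfies $\nu(t)-\nu(t-1)\le L\nu(T_i)/T_i$. Thus
$$
\nu(T_{i+1})\le(1+mL/T_i)\,\nu(T_i).
$$
For $i\le L$ we have $T_i\ge2^i/4$, so $T_L\ge m$. Since $\nu(1)\le d(x)$ and $\sum_{i\ge0}(\log m-i)_+=\frac12\log^2m+O(L)$,
$$
\nu(m)\le d(x)\,2^{\frac12\log^2m+O(L\log L)}.
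$$
Substitute this into (9) and sum over $\partial C$. ∎

### A.5 Proof of Theorem 4.4

**Step 1: Upper Bound.** A vertex activated at step $t$ has at least $\tau$ active neighbors. One of them belongs to $S_0^v$ or was activated by step $t-\tau$. By induction, the vertex lies within distance $\lceil t/\tau\rceil+1$ of the seed. So at most $2\Delta^{\lceil\ell/\tau\rceil+1}$ seeds can activate the outer end of a given cut edge, and each has degree at most $\Delta$. For MAS, the same argument applies with $\tau=1$.

**Step 2: One-Way Links.** A *block* is a clique with vertices numbered $1,\dots,s$. To *link* a lower block to an upper block, run cyclically through the lower vertices, starting at vertex $1$. For $j=1,\dots,\tau$ in turn, join upper vertex $j$ to the next $\tau-j+1$ lower vertices. A link has two properties.

- If the lower block is fully active and the upper block is not, then the first inactive upper vertex $j$ has support at least $(j-1)+(\tau-j+1)_+\ge\tau$.
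- Each lower vertex has at most $\lceil\tau(\tau+1)/(2s)\rceil\le\tau-1$ neighbors in the upper block.

**Step 3: A Tree of Blocks.** Put $b=\lfloor\Delta/\tau\rfloor-2$ and $H=\lfloor\ell/s\rfloor-1$. Let $C$ be a complete $b$-ary tree of blocks of height $H$, with each block linked to its parent above it. Link the root to one further block above it, outside $C$. Degrees are at most $(s-1)+(\tau-1)+b\tau\le\Delta$, and $|\partial C|\le\tau^2$.

Let $v$ lie in a leaf block. Its degree is less than $2\tau$, so with probability at least $4^{-\tau}$ the set $S_0^v$ contains $\tau$ vertices of that block. Assume this event. Call the leaf block together with all its ancestors the *chain*. It contains $S_0^v$.

By the second property, every vertex off the chain has fewer than $\tau$ neighbors on it. Hence the cascade stays on the chain. Until the cascade leaves $C$, the lowest incomplete block of the chain contains an eligible vertex. This follows from our assumption for the leaf block, and from the first property for the other blocks. The chain has only $s(H+1)\le\ell$ vertices in $C$, so the cascade escapes within $\ell$ steps, whatever choices it makes. There are $b^H$ leaf blocks, which gives the lower bound.

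For $\tau=2$, a vertex of support at least two is available at every step before escape. Each MAS step is then a valid TAS-2 step, so the same bound holds for MAS.

**Step 4: Unbounded Degree.** Let $C$ span a $d$-regular graph of girth at least five with $d\ge r$, such as the incidence graph of a projective plane. Add a vertex $z$ adjacent to all of $C$, so that $\phi(C)=1/(d+1)$. If $z\notin R$, then $z$ has support $r+1$. Every other inactive vertex has support at most one, by the girth condition. Both processes therefore escape by their first step, and $d$ can be arbitrarily large. ∎

### A.6 Proof of Corollary 5.2

**Step 1: Construction.** Use the blocks of Appendix A.5 with $\tau=2$. They are triangles. A link joins upper vertex $1$ to lower vertices $1$ and $2$, and upper vertex $2$ to lower vertex $3$.

Put $b=\lceil8/\eta\rceil+1$ and $H=\lfloor\eta\ell/12\rfloor$. Take two complete $b$-ary trees of blocks of height $H$. Extend each above its root by a *tail* of $\ell$ successively linked blocks. Each class consists of one tree and the tail of the *other* tree. Make each class connected by adding one edge from the root block of its tree to the top block of its tail.

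The classes have equal size and are joined by two links, that is, by six edges. There are at least $6b^H$ edges, so $h_G\ge1-b^{-H}$.

**Step 2: Vertices Activated in Every Run.** A seed $v$ in a leaf block has degree three, so all of its neighbors are initially active. Let $X_0,X_1,\dots$ be its chain, from its leaf block up through the tail above its root. As in Appendix A.5, every cascade from $v$ stays on this chain, activates only vertices of support at least two, and runs for all $\ell$ steps. It ends with $\ell+4$ active vertices.

Put $i=\lfloor(\ell+2)/3\rfloor$. For $2\le j\le i$, the set $X_j\cup X_{j+1}\cup\cdots$ begins with no active vertex and ends with at least two. The first of these needs two active neighbors in $X_{j-1}$, so it is vertex $1$ of $X_j$. The second needs at least one, so it is vertex $2$ of $X_j$. Consequently, all of $X_{j-1}$ is active.

Thus $X_0,\dots,X_{i-1}$ are active in every run. Since $3i\ge\ell$, at least $\ell-1$ vertices tie for the largest count $f_v$. At most $3(H+1)$ of the tied vertices share the label of $v$. Each of the $k$ vertices selected by $v$ therefore has that label with probability at most $3(H+1)/(\ell-1)$.

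**Step 3: Homophily After Rewiring.** The leaf blocks contain $6b^H$ seeds, so $G^*$ has at least $3kb^H$ edges. There are at most $6b^H/(b-1)+6\ell$ other seeds, and each selects at most $k$ vertices. Hence
$$
\mathbb E\,h_{G^*}\le2\left(\frac{3(H+1)}{\ell-1}+\frac1{b-1}+\frac{\ell}{b^H}\right)\le\frac{3\eta}4+o(1),
$$
which is at most $\eta$ for all sufficiently large $\ell$. ∎
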